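# Distributed Cross-Validation for Arbitrary Divide-and-Conquer Estimators and the Logarithmic Number of Machines It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed generalized cross-validation tunes divide-and-conquer kernel ridge regression from one fit per machine, but it needs a hat matrix. Xu, Shang and Cheng asked for a counterpart for estimators that have none, such as kernel quantile regression. We construct one for every convex Lipschitz loss and every local learning algorithm. With $N$ observations on $m\gtrsim\log^3N$ machines, it estimates the realized loss of the averaged estimator with the error bound, up to a constant, of an independent test sample of size $N$. No data are withheld, nothing is refitted, and no stability or smoothness is assumed. An oracle inequality with leading constant tending to one follows. We also show that many machines are necessary: without refitting, the minimax regret of tuning decays polynomially in $N$ if and only if $m\gtrsim\log N$.

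## 1 Introduction

A divide-and-conquer estimator splits $N$ observations among $m$ machines, fits a function $f_k$ on each, and reports $\bar f=m^{-1}\sum_kf_k$ (Zhang et al., 2015). Its tuning parameters must suit the average rather than the local fits. For kernel ridge regression, Xu et al. (2019) achieve this with distributed generalized cross-validation (dGCV), which extends the criterion of Craven and Wahba (1979). The dGCV score corrects the training error by the traces of the local hat matrices. In their closing section, Xu et al. ask what could replace these traces under the quantile loss or a lasso penalty, where hat matrices do not exist.

We study a strong form of this question, in which the local algorithm is a black box. Let $\ell$ be a 1-Lipschitz loss and $f_0$ any reference function. An independent test sample of size $N$ would estimate the loss of $\bar f$, relative to that of $f_0$, with mean absolute error at most

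$$
\big(\mathbb E\|\bar f-f_0\|^2/N\big)^{1/2}.\tag{1}
$$

Can this accuracy be reached when all $N$ observations have already been used to build $\bar f$? We prove the following for convex losses.

1. An explicit criterion attains (1), up to an absolute constant, once $m\ge C\log^3N$. It loses at most a factor $N^{a}$ once $m\ge C_a\log N$ (Theorem 1).
2. Under a margin condition, tuning by this criterion is asymptotically as good as using the best of the averages trained on all the data (Theorem 2).
3. Every rule that works from one fit per machine has worst-case regret at least $e^{-3m}$ (Theorem 3). Hence order $\log N$ machines are needed for any polynomial rate.

Estimation theory limits the number of machines from above (Shang and Cheng, 2017; Liu et al., 2018). The third result shows that assumption-free tuning limits it from below.

The closest earlier work on ensembles uses the squared loss. Du et al. (2023) and Bellec et al. (2023) study and correct GCV for penalized least-squares ensembles, and Du et al. (2024) extrapolate out-of-bag errors by expanding the square. For nonsmooth losses, Yuan (2006) and Wang et al. (2018) approximate leave-one-out fits of particular estimators. For arbitrary algorithms, the oracle inequalities of van der Vaart et al. (2006) compare with estimators trained on part of the data. The central limit theorem of Bayle et al. (2020) assumes stability and is centered at the average loss of the fold-wise predictors. Averaging itself provides stability (Soloff et al., 2024), but Section 3.1 shows that ordinary cross-validation may still need order $\sqrt N$ machines to reach (1). Luo and Barber (2024) prove impossibility results for a related target, the expected risk of a general black-box algorithm.

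Section 2 describes the setting, Section 3 constructs the criterion, and Section 4 states the results. Section 5 lists what remains open. The Appendix contains the proofs.

## 2 Divide-and-Conquer Estimation with a General Loss

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent with law $P$. They are split into subsets $S_1,\dots,S_m$ of size $n=N/m\ge2$, where $m\ge4$. For a tuning parameter $\lambda$, machine $k$ returns a real function

$$
f_k=\mathcal A_\lambda(S_k,\text{seed}_k).
$$

The seeds are i.i.d. and independent of the data. The algorithm $\mathcal A_\lambda$ is the same on all machines and is required only to be measurable. It may interpolate its data, depend on them discontinuously, or be randomized. We usually suppress $\lambda$, and we read machine indices modulo $m$.

Write $\ell(f)$ for the function $(x,y)\mapsto\ell(y,f(x))$. Let $\mathbb P_k$ and $\mathbb P_N$ denote averages over $S_k$ and over the whole sample. The symbol $P$ also denotes integration over a new observation with the fits held fixed, and $\|\cdot\|$ is the norm of $L^2(P_X)$.

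Fix any nonrandom $f_0$ with $\|f_k-f_0\|<\infty$ almost surely. It is used only in the analysis. The realized excess loss and the risk of $\bar f$ are

$$
\bar L(\lambda)=P\{\ell(\bar f)-\ell(f_0)\},\qquad \bar R(\lambda)=\mathbb E\bar L(\lambda).
$$

Errors will be measured against

$$
V(\lambda)=\|\bar f-f_0\|^2+\frac1{m^2}\sum_{k=1}^m\|f_k-f_0\|^2 .\tag{2}
$$

The $f_k$ are i.i.d., so the bias–variance decomposition gives $\mathbb EV\le2\mathbb E\|\bar f-f_0\|^2$. Throughout, $C$ and $c$ are positive absolute constants, and $0/0=0$.

## 3 Tuning Parameter Selection

In this section $\ell(y,\cdot)$ is convex and 1-Lipschitz. Examples are the quantile, absolute, hinge, logistic and (rescaled) Huber losses.

### 3.1 Leaving Out One Machine

The values of $f_k$ on $S_k$ need not resemble its values at new points. The obvious remedy is to score $S_k$ with the average of the other $m-1$ fits, but this evaluates a different predictor.

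For example, take the absolute loss, $y=f_0=0$, and local predictions that are independent standard normal variables. The bias of this score is

$$
\sqrt{2/\pi}\,\{(m-1)^{-1/2}-m^{-1/2}\}\asymp m^{-3/2},
$$

while (1) equals $(mN)^{-1/2}$. The bias dominates unless $m\gtrsim\sqrt N$. We therefore need to evaluate a function of all $m$ predictions, although only $m-1$ of them can be trusted at any observation.

### 3.2 Reduction to the Mean of a Product

Put $u_k=(f_{k+2}-f_k)/m$ and $v_k=(f_{k+2}-f_{k+1})/m$. Then

$$
\ell(\bar f)=\ell(\bar f+u_k)+\{\ell(\bar f+v_k)-\ell(\bar f+u_k+v_k)\}+\Delta_k,\tag{3}
$$

where

$$
\Delta_k=\ell(\bar f)-\ell(\bar f+u_k)-\ell(\bar f+v_k)+\ell(\bar f+u_k+v_k).
$$

The first term of (3) does not involve $f_k$ and can be evaluated on $S_k$. The second does not involve $f_{k+1}$ and can be evaluated on $S_{k+1}$. Only $\Delta_k$ involves every machine.

We write $\Delta_k$ as an average of products by sampling a frequency, as in Rahimi and Recht (2007). Let $\nu_y$ be the second derivative of $\ell(y,\cdot)$, a measure of total mass $a(y)\le2$. Attach two independent marks to each observation: a standard Cauchy variable $T$, and a variable $b$ with law $\nu_y/a(y)$. For the quantile loss $b=y$, and if $a(y)=0$ we take $b=0$. Let $Q$ be the law of the marked observation $\xi=(x,y,b,T)$.

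With $\sigma=|u_k(x)|+|v_k(x)|$, define $t_k(\xi)=T/\sigma$ and

$$
A_k(\xi)=-\frac{a(y)\,\sigma\,(1+T^2)}{2T^2}\big(1-e^{\mathrm it_ku_k(x)}\big)\big(1-e^{\mathrm it_kv_k(x)}\big)e^{-\mathrm it_kb}.
$$

Set $t_k=A_k=0$ when $\sigma=0$.

**Lemma 1.** *We have $|A_k|\le5(|u_k|+|v_k|)$ and*

$$
P\Delta_k=Q\Big[A_k\prod_{l=1}^m\zeta_l\Big],\qquad \zeta_l(\xi)=\exp\{\mathrm i\,t_k(\xi)f_l(x)/m\}.\tag{4}
$$

### 3.3 Estimating the Mean of a Product

Conditioning on machines $k$, $k+1$ and $k+2$ turns (4) into the following problem. There are at least $3r+1$ i.i.d. pairs $(S_l,\zeta_l)$, labeled $l=0,1,2,\dots$. Each $S_l$ is a sample of size $n$ from $Q$. Each $\zeta_l$ is a random function of modulus one, which may depend on $S_l$ in any way. For a fixed $A\in L^2(Q)$, we must estimate

$$
\theta=Q\Big[A\prod_l\zeta_l\Big].
$$

We borrow the missing value of $\zeta_l$ from a point at which the machines behave similarly, in the spirit of collaborative filtering (Song et al., 2016). The first $J$ points $\xi_1,\dots,\xi_J$ of $S_0$ serve as references. Machines $r+1,\dots,2r$ measure similarity and determine weights:

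$$
\hat\rho(\xi,\xi')=\frac1r\sum_{l=r+1}^{2r}\zeta_l(\xi)\overline{\zeta_l(\xi')},\qquad
p_j(\xi)=\frac{e^{K|\hat\rho(\xi,\xi_j)|}}{\sum_{j'}e^{K|\hat\rho(\xi,\xi_{j'})|}},\qquad K=10\log J .
$$

Call $\xi$ *matched* if $\max_j|\hat\rho(\xi,\xi_j)|\ge0.8$. With $\varepsilon=10^{-3}$, put

$$
c_l(\xi)=\varepsilon\,\mathbf 1\{\xi\text{ matched}\}\sum_{j=1}^Jp_j(\xi)\,\hat\rho(\xi,\xi_j)\,\zeta_l(\xi_j),\qquad l=1,\dots,r.
$$

The estimator is

$$
\hat\theta=\sum_{l=1}^r\mathbb P_l\Big[A\,c_l\prod_{1\le h<l}(\zeta_h-c_h)\prod_{h\notin\{1,\dots,l\}}\zeta_h\Big].\tag{5}
$$

No $\zeta_l$ is evaluated on its own sample.

**Lemma 2.** *Let $2\le J\le n$ and $r\ge4000\log J$, and put $\Gamma=\exp\{32(\log^3J/r)^{1/2}\}$. Then*

$$
\mathbb E|\hat\theta-\theta|^2\le C\,Q|A|^2\Big(\frac\Gamma n+\frac1J\Big).
$$

This lemma is the main step, and it rests on three facts.

- At a matched point, each term of (5) removes a fixed fraction of the error left by the previous terms. The final error is exponentially small in $r$.
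- Unmatched points rarely resemble one another. Their products are nearly uncorrelated and cancel in $\theta$.
- Although $c_l$ can carry information about $S_l$, the weights $p_j$ vary too slowly for this dependence to accumulate. Exponential weights are used for a similar insensitivity by McSherry and Talwar (2007).

### 3.4 Distributed Corrected Cross-Validation

For each $k$, let $\hat\theta_k$ be the estimator (5) built from the $m-3$ machines other than $k,k+1,k+2$. It uses the functions $\zeta_l$ of (4) and $A=A_k\zeta_k\zeta_{k+1}\zeta_{k+2}$. The *distributed corrected cross-validation* score is

$$
\mathrm{dCCV}(\lambda)=\frac1m\sum_{k=1}^m\Big[\mathbb P_k\ell(\bar f+u_k)+\mathbb P_{k+1}\{\ell(\bar f+v_k)-\ell(\bar f+u_k+v_k)\}+\operatorname{Re}\hat\theta_k\Big].\tag{6}
$$

To select from a set $\Lambda$ of $M$ candidates, we allow a small penalty on disagreement among the machines. Let $\|g\|_{-kl}^2$ be the average of $g^2$ over the observations outside $S_k\cup S_l$. For $\delta\ge0$, set

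$$
\hat D(\lambda)=\frac1{2m^3}\sum_{k\ne l}\|f_k-f_l\|^2_{-kl},\qquad
\hat\lambda\in\arg\min_{\lambda\in\Lambda}\{\mathrm{dCCV}(\lambda)+\delta\hat D(\lambda)\}.\tag{7}
$$

### 3.5 Computational Complexity of dCCV

Like dGCV, the score starts from the $N\times m$ array of local predictions $f_k(x_i)$. For kernel methods this array costs $O(N^2)$ operations. Given the array, $\hat D$ and the first two terms of (6) cost $O(Nm)$, and each $\hat\theta_k$ costs $O(nJr^2)$. With $J=n$ and $r\asymp\log^3N$, the whole correction costs $O(N^2m^{-1}\log^6N)$.

## 4 Asymptotic Properties

### 4.1 Test-Set Accuracy of dCCV

We use two conditions. Neither concerns the distribution of the data or the algorithm.

**[C1]** For every $y$, the function $\ell(y,\cdot)$ is convex and 1-Lipschitz.

**[C2]** The integers $J$ and $r$ satisfy $2\le J\le n$ and $4000\log J\le r\le(m-4)/3$.

Define

$$
\mathrm{err}(\lambda)=\mathrm{dCCV}(\lambda)-\mathbb P_N\ell(f_0)-\bar L(\lambda),\qquad \eta=\frac\Gamma N+\frac1{mJ}.
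$$

The term $\mathbb P_N\ell(f_0)$ does not depend on $\lambda$ and has no effect on tuning.

**Theorem 1.** *Under C1 and C2, for every $P$, every algorithm and every $f_0$,*

$$
\mathbb E\,\frac{\mathrm{err}(\lambda)^2}{V(\lambda)}\le C\eta,
\qquad\text{and hence}\qquad
\mathbb E|\mathrm{err}(\lambda)|\le C\big(\eta\,\mathbb E\|\bar f-f_0\|^2\big)^{1/2}.
$$

Three choices of $J$ and $r$ are useful.

(i) If $m\ge C\log^3N$, take $J=n$ and $r=\lceil4000\log^3N\rceil$. Then $\eta\le3/N$, which gives the benchmark (1).

(ii) If $0<a\le1/2$ and $m\ge Ca^{-2}\log N$, take $J=n$ and $r=\lceil(32/a)^2\log N\rceil$. Then $\eta\le2N^{a-1}$.

(iii) If only $m\ge C$, take $r=\lfloor(m-4)/3\rfloor$ and $J=\min\{n,\lfloor e^{r/4000}\rfloor\}$. Then $\Gamma\le J^{0.51}$ and $\eta\le2J^{-0.49}$. In particular, $\eta\le Ce^{-cm}$ when $m\le\log n$.

Under choice (i), $V\to0$ in probability implies $\mathrm{err}=o_P(N^{-1/2})$. This gives a central limit theorem centered at the realized loss of the predictor that is actually reported.

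**Corollary 1.** *Fix $P$ and $f_0$ with $P\ell(f_0)^2<\infty$. Assume C1 and use choice (i). If $\mathbb E\|\bar f-f_0\|^2\to0$, however slowly, then*

$$
\sqrt N\{\mathrm{dCCV}(\lambda)-P\ell(\bar f)\}\ \Rightarrow\ \mathcal N\big(0,\operatorname{Var}_P\ell(f_0)\big).
$$

**Remark 1.** Lemma 2 also covers majority votes, whose error rate is not a convex loss. Let $f_k$ take values in $\{0,1\}$, and let $\phi(y,\sum_kf_k(x))\in[0,1]$ be any loss. Expand $\phi(y,\cdot)$ in the characters of $\mathbb Z_{m+1}$ and use a uniformly drawn frequency as the mark. Parseval's identity gives $Q|A|^2\le m+1$. So (5) estimates the realized loss with mean squared error at most $Cm^2\eta$.

### 4.2 Asymptotic Optimality of dCCV

To turn Theorem 1 into a relative error bound, we use the usual margin condition.

**[C3]** The local fits take values in $[0,1]$, and $\|f-f_0\|^2\le B\,P\{\ell(f)-\ell(f_0)\}$ for every $f$ with values in $[0,1]$.

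Under C1–C3 and choice (i), with $B$ fixed, Theorem 1 gives

$$
\mathrm{dCCV}(\lambda)-\bar L(\lambda)-\mathbb P_N\ell(f_0)=o_P\{\bar R(\lambda)\}\qquad\text{whenever }N\bar R(\lambda)\to\infty .
$$

This is the counterpart, for out-of-sample loss, of Theorem 1 of Xu et al. (2019). Their conditions on kernel matrices and traces have no analogue here. The next result concerns the selected estimator itself.

**Theorem 2.** *Under C1–C3, let $0<\delta\le\min\{1,1/(2B)\}$. The rule (7) satisfies*

$$
\mathbb E\bar L(\hat\lambda)\le(1+8B\delta)\min_{\lambda\in\Lambda}\bar R(\lambda)+\frac{CM\eta}{\delta}.
$$

The minimum is over averages of all $m$ fits. For example, suppose that $N\min_\lambda\bar R(\lambda)\ge N^{3a}$ for some small $a>0$, as is typical of nonparametric problems, and that $M\le N^a$. Choice (ii) with $\delta=1/\log N$ then gives

$$
\mathbb E\bar L(\hat\lambda)\le\{1+o(1)\}\min_\lambda\bar R(\lambda)\qquad\text{for all } m\ge Ca^{-2}\log N.
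$$

### 4.3 Low-level Conditions and Two Simpler Cases

For the quantile loss, let $f_0$ be the conditional quantile and suppose that it takes values in $[0,1]$. Clip the local fits to $[0,1]$. If the conditional density of $y$ is at least $\underline d>0$ on $[0,1]$, then C3 holds with $B=2/\underline d$. Thus Theorem 2 applies to kernel quantile regression with any kernel and any penalty.

In two cases the construction of Section 3.3 can be bypassed.

**Proposition 1.**

*(a) Suppose that $y$, $f_0$ and the local fits take values in $[0,1]$, and that $\ell(y,s)=(y-s)^2/2$. Replace $\hat\theta_k$ by $\mathbb P_{k+3}(u_kv_k)$. Then Theorems 1 and 2 hold with $\eta=1/N$ for every $m\ge4$, without C1 and C2.*

*(b) For the quantile loss, suppose that the conditional density is at most $\bar d$. Replace $\hat\theta_k$ by $0$. Then Theorem 2 holds with $\eta=1/N$ and without C2, provided that $\delta\ge16\bar d/m$.*

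Part (a) covers least squares with a lasso penalty. Part (b) gives an elementary criterion that is optimal to first order as $m\to\infty$, although it need not attain (1).

### 4.4 The Number of Machines Required

A *single-fit rule* is any selection rule, possibly randomized, that is based on the data and on the fitted functions of all machines and all candidates. It may evaluate these functions anywhere. It has no other access to $P$ or to the algorithms. The rule (7) is of this kind.

**Theorem 3.** *Consider the absolute loss and two candidates. For all $m\ge4$ and $n\ge2$ and every single-fit rule $\hat\lambda$, each of the following holds for some distribution and some pair of algorithms that satisfy C3 with $B=4$.*

*(a) $\mathbb E\bar L(\hat\lambda)-\min_\lambda\bar R(\lambda)\ge e^{-3m}$.*

*(b) $\mathbb E\bar L(\hat\lambda)\ge2\min_\lambda\bar R(\lambda)$ and $\min_\lambda\bar R(\lambda)\ge e^{-9m^2}$.*

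By part (b), no single-fit rule is asymptotically optimal in general when $m\le\frac15\sqrt{\log N}$, even if $N\min_\lambda\bar R(\lambda)\ge\sqrt N$. So Proposition 1(a) has no analogue for the absolute loss.

Let $\mathfrak R(m,n)$ be the minimax value of the regret $\mathbb E\bar L(\hat\lambda)-\min_\lambda\bar R(\lambda)$ under the absolute loss. The infimum is over single-fit rules. The supremum is over all distributions and all pairs of algorithms with values in $[0,1]$.

**Corollary 2.** *We have $\mathfrak R(m,n)\ge c(N^{-1/2}+e^{-3m})$, and $\mathfrak R(m,n)\le C\sqrt\eta$ under C2. Consequently,*

$$
\mathfrak R(m,n)=
\begin{cases}
N^{-o(1)}, & m=o(\log N),\\
N^{-1/2+o(1)}, & m/\log N\to\infty,\\
\Theta(N^{-1/2}), & m\ge C\log^3N.
\end{cases}
$$

*The minimax regret decays polynomially in $N$ if and only if $\liminf m/\log N>0$.*

## 5 Discussion

Tuning a divide-and-conquer estimator requires no notion of degrees of freedom. The independence of a polylogarithmic number of local fits is enough to replace a test sample, whatever algorithm produced them. For nonsmooth losses, a logarithmic number is necessary.

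Several questions remain open.

- For the exact rate $N^{-1/2}$, our bounds place the required number of machines between $\log N$ and $\log^3N$. For first-order optimality under C3, they place it between $\sqrt{\log N}$ and $\log N$.
- Lemma 2 controls only a second moment. The remainder in Theorem 2 is therefore linear in $M$, whereas a test sample would give $\log M$.
- The lower bounds do not apply to rules that refit the algorithm.
- The numerical constants were chosen to keep the proofs short and are too large for practical use. The criteria of Proposition 1 involve no such constants. We have not studied any of the criteria numerically.

## Appendix

Conditioning on a machine means conditioning on its sample, its marks and its seed. Put $e_k=(f_k-f_0)/m$ and $\ell_0(g)=\ell(f_0+g)-\ell(f_0)$. Then

$$
V=\Big\|\sum_ke_k\Big\|^2+\sum_k\|e_k\|^2,\qquad |\ell_0(g)-\ell_0(g')|\le|g-g'|,\qquad \ell_0(0)=0.
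$$

The first lemma is a self-normalized version of the covariance argument for stable cross-validation (Kale et al., 2011; Bayle et al., 2020).

**Lemma A.1.** *Let $s_k=\sum_{l\ne k}e_l$ and $G_k=(\mathbb P_k-P)\ell_0(s_k)$. Under C1,*

$$
\mathbb E\Big[\Big(\frac1m\sum_kG_k\Big)^2\Big/V\Big]\le\frac{18}N .
$$

*Proof.* The quantity $W=\sqrt V$ is a norm of $(e_1,\dots,e_m)$. Let $W_k$ be its value when $e_k$ is set to zero, and $W_{kl}$ its value when $e_k$ and $e_l$ are both set to zero. Put $s_{kl}=s_k-e_l$. Then

$$
|W-W_k|\le\sqrt2\|e_k\|,\quad |W_k-W_{kl}|\le\sqrt2\|e_l\|,\quad \|s_k\|\le W_k,\quad\|s_{kl}\|\le W_{kl}.
$$

Let $\tau_k=G_k/W_k$. Given all machines except $k$, it has mean zero and variance at most $1/n$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_k\frac{G_k}W-\sum_k\tau_k\Big|\le\sum_k|\tau_k|\frac{\sqrt2\|e_k\|}{W}\le\Big(2\sum_k\tau_k^2\Big)^{1/2}.\tag{A.1}
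$$

For $l\ne k$, let $\tau_k^l=(\mathbb P_k-P)\ell_0(s_{kl})/W_{kl}$. It does not involve machine $l$, and it is centered given all machines except $k$. Therefore

$$
\mathbb E\tau_k\tau_l=\mathbb E(\tau_k-\tau_k^l)(\tau_l-\tau_l^k).
$$

Moreover,

$$
\Big\|\frac{\ell_0(s_k)}{W_k}-\frac{\ell_0(s_{kl})}{W_{kl}}\Big\|_{L^2(P)}\le\frac{\|e_l\|+|W_k-W_{kl}|}{W_k}\le\frac{(1+\sqrt2)\|e_l\|}{W_k}.
$$

Since $\sum_{l\ne k}\|e_l\|^2\le W_k^2$, we obtain $\sum_{l\ne k}\mathbb E(\tau_k-\tau_k^l)^2\le6/n$. Hence $\mathbb E(\sum_k\tau_k)^2\le7m/n$. Together with (A.1), this gives $\mathbb E[(\sum_kG_k)^2/V]\le18m/n$. ∎

**Proof of Lemma 1.** The function $\ell(y,s)-\frac12\int(|s-b|-|b|)\,\nu_y(db)$ is affine in $s$. Also $|z|=\pi^{-1}\int_{\mathbb R}(1-\cos tz)\,t^{-2}dt$. Taking second differences gives

$$
\Delta_k=-\frac1{2\pi}\iint e^{\mathrm it(\bar f-b)}\,\frac{(1-e^{\mathrm itu_k})(1-e^{\mathrm itv_k})}{t^2}\,dt\,\nu_y(db).
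$$

The integral converges absolutely, and its imaginary part vanishes by symmetry in $t$. The substitution $t=T/\sigma$ shows that $\Delta_k$ is the mean of $A_ke^{\mathrm it_k\bar f}$ over the marks.

Next, $|1-e^{\mathrm it_ku_k}|\,|1-e^{\mathrm it_kv_k}|\le\min(4,T^2/4)$, so $|A_k|\le(4+\frac14)\sigma$. Fubini's theorem now gives (4). ∎

**Proof of Lemma 2.** Write $\|A\|^2=Q|A|^2$ and $\rho(\xi,\xi')=\mathbb E\,\zeta_1(\xi)\overline{\zeta_1(\xi')}$ for fixed $\xi,\xi'$. Let $\mathcal H=\{1,\dots,r\}$ and $\mathcal S=\{2r+1,\dots,3r\}$. Let $\mathcal F$ be the $\sigma$-field generated by the machines outside $\mathcal H\cup\mathcal S$. It determines the references, $\hat\rho$ and the $p_j$.

*Step 1: points where similarity is poorly estimated.* Call $\xi$ *good* if $|\hat\rho(\xi,\xi_j)-\rho(\xi,\xi_j)|\le0.1$ for all $j$, and *bad* otherwise. The references are independent of the machines that define $\hat\rho$. Hoeffding's inequality, applied to real and imaginary parts, shows that a fixed $\xi$ is bad with probability at most $4Je^{-r/400}$.

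Split $A$ into $A\mathbf 1_{\rm bad}+A\mathbf 1_{\rm good}$ in both $\theta$ and $\hat\theta$. Since $|c_l|\le\varepsilon$, the bad part of $|\hat\theta-\theta|$ is at most

$$
Q(|A|\mathbf 1_{\rm bad})+\sum_{l=1}^r\varepsilon(1+\varepsilon)^{l-1}\mathbb P_l(|A|\mathbf 1_{\rm bad}).
$$

The coefficients sum to $(1+\varepsilon)^r$, and each $S_l$ here is independent of $\mathcal F$. The second moment of this expression is therefore at most

$$
e^{2\varepsilon r}\cdot4Je^{-r/400}\|A\|^2=4Je^{-r/2000}\|A\|^2\le4\|A\|^2/J.\tag{A.2}
$$

*Step 2: contraction at good matched points.* Define

$$
\gamma(\xi)=\mathbb E\big[|\zeta_1(\xi)-c_1(\xi)|^2\mid\mathcal F\big].
$$

It equals one if $\xi$ is unmatched. Let $\xi$ be good and matched, and abbreviate $\hat\rho_j=\hat\rho(\xi,\xi_j)$ and $\rho_j=\rho(\xi,\xi_j)$. The entropy of $(p_j)$ is at most $\log J$, so

$$
\sum_jp_j|\hat\rho_j|\ge\max_j|\hat\rho_j|-\frac{\log J}K\ge0.7 .
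$$

Thus $\operatorname{Re}\sum_jp_j\overline{\hat\rho_j}\rho_j\ge0.7^2-0.1=0.39$, and

$$
\gamma(\xi)\le1-0.78\,\varepsilon+\varepsilon^2\le q:=1-\varepsilon/2.\tag{A.3}
$$

Put $w=A\mathbf 1_{\rm good}\prod_{h\notin\mathcal H\cup\mathcal S}\zeta_h$, which is $\mathcal F$-measurable, and

$$
\Pi_l=\prod_{1\le h<l}(\zeta_h-c_h)\prod_{l<h\le r}\zeta_h\prod_{h\in\mathcal S}\zeta_h .
$$

By telescoping, the good part of $\hat\theta-\theta$ equals

$$
\sum_{l=1}^r(\mathbb P_l-Q)[w\,c_l\Pi_l]-\mathrm{Rem},\qquad
\mathrm{Rem}=Q\Big[w\prod_{h\in\mathcal H}(\zeta_h-c_h)\prod_{h\in\mathcal S}\zeta_h\Big].\tag{A.4}
$$

*Step 3: the remainder.* Given $\mathcal F$, the factors in $\mathrm{Rem}$ are independent. Hence

$$
\begin{aligned}
\mathbb E[|\mathrm{Rem}|^2\mid\mathcal F]
&\le\iint|w(\xi)||w(\xi')|\{\gamma(\xi)\gamma(\xi')\}^{r/2}|\rho(\xi,\xi')|^r\,Q(d\xi)Q(d\xi')\\
&\le\int|w(\xi)|^2\gamma(\xi)^r\Big\{\int|\rho(\xi,\xi')|^rQ(d\xi')\Big\}Q(d\xi).
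\end{aligned}
$$

The second line uses $2ab\le a^2+b^2$ and the symmetry of $|\rho|$.

Let $\pi(\xi)=Q\{\xi':|\rho(\xi,\xi')|\ge0.9\}$. The inner integral is at most $\min\{1,\pi(\xi)+0.9^r\}$. If $\xi$ is good and unmatched, no reference satisfies $|\rho(\xi,\xi_j)|\ge0.9$. The latter event has probability $\{1-\pi(\xi)\}^J$.

As in missing-mass calculations (Good, 1953), we use $\pi(1-\pi)^J\le1/J$. With (A.3) for the matched points, this gives

$$
\mathbb E|\mathrm{Rem}|^2\le\|A\|^2\big(q^r+J^{-1}+0.9^r\big)\le3\|A\|^2/J.\tag{A.5}
$$

*Step 4: removing the dependence of $c_l$ on $S_l$.* Fix $l\in\mathcal H$ and condition on $\mathcal F$. Let $\mathbb H$ be the Hilbert space of square-integrable complex functions of the machines in $(\mathcal H\cup\mathcal S)\setminus\{l\}$. Define the $\mathbb H$-valued quantities

$$
\varphi_j(\xi)=w(\xi)\,\mathbf 1\{\xi\text{ matched}\}\,p_j(\xi)\,\hat\rho(\xi,\xi_j)\,\Pi_l(\xi),\qquad U_j=(\mathbb P_l-Q)\varphi_j .
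$$

The maps $\varphi_j$ do not involve machine $l$. The $l$th summand in (A.4) is $\varepsilon\sum_j\zeta_l(\xi_j)U_j$. Given machine $l$ as well, its second moment is

$$
\varepsilon^2\Big\|\sum_j\zeta_l(\xi_j)U_j\Big\|_{\mathbb H}^2\le\varepsilon^2\sum_{j,j'}|\langle U_j,U_{j'}\rangle|.\tag{A.6}
$$

The right side no longer involves $\zeta_l$.

Let $g_{jj'}(\xi,\xi')=\langle\varphi_j(\xi),\varphi_{j'}(\xi')\rangle$, and let $\|\cdot\|_2$ be the norm of $L^2(Q\otimes Q)$. Then $\langle U_j,U_{j'}\rangle$ is the V-statistic on $S_l$ whose kernel is the doubly centered version of $g_{jj'}$. Its diagonal part has mean absolute value at most

$$
n^{-1}\Big\{\int|g_{jj'}(\xi,\xi)|\,Q(d\xi)+3\|g_{jj'}\|_2\Big\}.
$$

Its off-diagonal part is degenerate and has $L^2$ norm at most $\sqrt2\,n^{-1}\|g_{jj'}\|_2$. Therefore

$$
\mathbb E\big[|\langle U_j,U_{j'}\rangle|\mid\mathcal F\big]\le\frac1n\Big\{\int|g_{jj'}(\xi,\xi)|\,Q(d\xi)+5\|g_{jj'}\|_2\Big\}.\tag{A.7}
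$$

By independence and (A.3),

$$
|g_{jj'}(\xi,\xi')|\le q^{l-1}|A(\xi)||A(\xi')|\,p_j(\xi)\,p_{j'}(\xi')\,|\rho(\xi,\xi')|^r.\tag{A.8}
$$

In particular, the diagonal integrals in (A.7) sum to at most $q^{l-1}\|A\|^2$.

*Step 5: summing the norms $\|g_{jj'}\|_2$.* Put $d=\{2-2|\hat\rho(\xi,\xi')|\}^{1/2}$. This is the distance, minimized over a common phase, between the unit vectors $r^{-1/2}(\zeta_h(\xi))_{r<h\le2r}$ and $r^{-1/2}(\zeta_h(\xi'))_{r<h\le2r}$. Hence $\big||\hat\rho(\xi,\xi_j)|-|\hat\rho(\xi',\xi_j)|\big|\le d$ for every $j$, and so

$$
p_j(\xi)\,p_{j'}(\xi')\le e^{2Kd}\,p_{j'}(\xi)\,p_j(\xi').\tag{A.9}
$$

Fix $\xi,\xi'$. Write $z=1-|\rho(\xi,\xi')|$, and choose $\psi$ with $\rho(\xi,\xi')=e^{\mathrm i\psi}(1-z)$. For $r<h\le2r$, the variables

$$
Y_h=1-\operatorname{Re}\{e^{-\mathrm i\psi}\zeta_h(\xi)\overline{\zeta_h(\xi')}\}
$$

are independent, lie in $[0,2]$ and have mean $z$. They satisfy $d^2\le2r^{-1}\sum_hY_h$ and $\mathbb Ee^{Y_h/2}\le1+z\le e^z$. By Markov's inequality, $\sum_hY_h>2rz+4\log J$ has probability at most $J^{-2}$. Thus each fixed pair belongs to

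$$
\mathcal G=\big\{(\xi,\xi'):d\le2\sqrt z+3(\log J/r)^{1/2}\big\}
$$

with probability at least $1-J^{-2}$. On $\mathcal G$,

$$
e^{Kd}|\rho|^r\le\exp\Big\{2K\sqrt z-rz+3K\Big(\frac{\log J}r\Big)^{1/2}\Big\}\le\exp\Big\{\frac{K^2}r+3K\Big(\frac{\log J}r\Big)^{1/2}\Big\}\le\Gamma,
$$

because $K=10\log J$ and $r\ge4000\log J$.

Let $F_{jj'}=|A|^2p_jp_{j'}$. Squaring (A.8) and applying (A.9) to one of the two factors $p_j(\xi)p_{j'}(\xi')$ gives

$$
|g_{jj'}(\xi,\xi')|^2\le q^{2(l-1)}\Gamma^2F_{jj'}(\xi)F_{jj'}(\xi')\qquad\text{on }\mathcal G.
$$

Consequently,

$$
\sum_{j,j'}\|g_{jj'}\mathbf 1_{\mathcal G}\|_2\le q^{l-1}\Gamma\sum_{j,j'}QF_{jj'}=q^{l-1}\Gamma\|A\|^2 .
$$

Off $\mathcal G$, the Cauchy–Schwarz inequality over the $J^2$ pairs and Jensen's inequality give

$$
\mathbb E\sum_{j,j'}\|g_{jj'}\mathbf 1_{\mathcal G^c}\|_2\le q^{l-1}J\Big\{\mathbb E\iint_{\mathcal G^c}|A(\xi)|^2|A(\xi')|^2\,dQ\,dQ\Big\}^{1/2}\le q^{l-1}\|A\|^2 .
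$$

By (A.6) and (A.7), the $l$th summand in (A.4) has second moment at most $11\varepsilon^2q^{l-1}\Gamma\|A\|^2/n$. Since $\sum_l\varepsilon q^{(l-1)/2}\le4$, Minkowski's inequality bounds the second moment of their sum by $176\,\Gamma\|A\|^2/n$. Combining this with (A.2) and (A.5) proves the lemma. ∎

**Proof of Theorem 1.** Note that $\bar f+u_k=f_0+s_k+e_{k+2}$. By (3) and (6),

$$
\mathrm{err}=\frac1m\sum_k\big(G_k+E_{k1}+E_{k2}+E_{k3}\big),
$$

where

$$
\begin{aligned}
E_{k1}&=(\mathbb P_k-P)\{\ell_0(s_k+e_{k+2})-\ell_0(s_k)\},\\
E_{k2}&=(\mathbb P_{k+1}-P)\{\ell(\bar f+v_k)-\ell(\bar f+u_k+v_k)\},\\
E_{k3}&=\operatorname{Re}\hat\theta_k-P\Delta_k .
\end{aligned}
$$

Lemma A.1 handles the $G_k$, because $\eta\ge1/N$.

Set $a_{k1}=\|e_{k+2}\|$, $a_{k2}=\|u_k\|$ and $a_{k3}=\|u_k\|+\|v_k\|$. Since $u_k=e_{k+2}-e_k$ and $v_k=e_{k+2}-e_{k+1}$, we have $\sum_ka_{kj}^2\le16V$ for each $j$. The three remaining terms obey the following conditional bounds.

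- Given all machines except $k$, the second moment of $E_{k1}$ is at most $a_{k1}^2/n$.
- Given all machines except $k+1$, the second moment of $E_{k2}$ is at most $a_{k2}^2/n$.
- Given machines $k,k+1,k+2$, the functions $t_k$ and $A_k$ are fixed, and the other $m-3\ge3r+1$ pairs $(S_l,\zeta_l)$ are i.i.d. By Lemmas 1 and 2, the second moment of $E_{k3}$ is at most $Ca_{k3}^2\,m\eta$.

In each case $\mathbb E[E_{kj}^2/a_{kj}^2]\le Cm\eta$, and $E_{kj}=0$ almost surely when $a_{kj}=0$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\Big[\Big(\frac1m\sum_kE_{kj}\Big)^2\Big/V\Big]\le\frac{16}{m^2}\sum_k\mathbb E\frac{E_{kj}^2}{a_{kj}^2}\le C\eta .
$$

This proves the first claim. The second follows from the Cauchy–Schwarz inequality and $\mathbb EV\le2\mathbb E\|\bar f-f_0\|^2$. ∎

**Proof of Theorem 2.** Let

$$
D=\frac1{2m^3}\sum_{k\ne l}\|f_k-f_l\|^2=\frac1{m^2}\sum_k\|f_k-\bar f\|^2 .
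$$

By C3,

$$
V=(1+m^{-1})\|\bar f-f_0\|^2+D\le2B\bar L+D,\qquad \mathbb E\hat D=\mathbb ED\le\mathbb E\|\bar f-f_0\|^2\le B\bar R.
$$

For one pair $k\ne l$, put $\mu=\|f_k-f_l\|^2$ and $\hat\mu=\|f_k-f_l\|^2_{-kl}$. Then $\mu-2\hat\mu\le(\mu-\hat\mu)^2/\mu$. The right side has mean at most $1/(N-2n)\le2/N$, because $(f_k-f_l)^2\le1$. Hence $D\le2\hat D+Z$ for some $Z\ge0$ with $\mathbb EZ\le1/N$.

It follows that

$$
|\mathrm{err}|\le\frac\delta2V+\frac{\mathrm{err}^2}{2\delta V}\le B\delta\bar L+\delta\hat D+\Xi,\qquad \Xi=\frac{\delta Z}2+\frac{\mathrm{err}^2}{2\delta V}.\tag{A.10}
$$

Theorem 1 gives $\mathbb E\,\Xi\le C\eta/\delta$.

By definition, $\hat\lambda$ minimizes $\bar L+\mathrm{err}+\delta\hat D$. So for every fixed $\lambda$,

$$
(1-B\delta)\bar L(\hat\lambda)\le(1+B\delta)\bar L(\lambda)+2\delta\hat D(\lambda)+2\sum_{\lambda'\in\Lambda}\Xi(\lambda').
$$

Take expectations and use $(1+3x)/(1-x)\le1+8x$ for $0\le x\le1/2$. ∎

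**Proof of Proposition 1.** (a) All arguments of $\ell$ in (3) and (6) are averages of values in $[0,1]$. On this interval $\ell$ agrees with a Huber loss that satisfies C1, and $\Delta_k=u_kv_k$. This function does not involve machine $k+3$, and $|u_kv_k|\le|u_k|$. Hence $E_{k3}$ has conditional second moment at most $\|u_k\|^2/n$. The rest of the two proofs is unchanged.

(b) The conditional mean of the quantile loss has second derivative at most $\bar d$. Therefore

$$
\frac1m\sum_k|P\Delta_k|\le\frac{\bar d}m\sum_k\|u_k\|\|v_k\|\le\frac{4\bar d}mV\le\frac\delta4V.
$$

Let $\mathrm{err}_0$ be the part of $\mathrm{err}$ that comes from $G_k$, $E_{k1}$ and $E_{k2}$. The proof of Theorem 1 gives $\mathbb E[\mathrm{err}_0^2/V]\le C/N$. We also have $|\mathrm{err}|\le\delta V/2+\mathrm{err}_0^2/(\delta V)$. Use this in place of the first inequality in (A.10). ∎

**Proof of Theorem 3.** We use priors with matching moments, as in Lepski et al. (1999). Let $\mu_+$ and $\mu_-$ be probability measures on $[0,1]$ whose moments agree up to order $m-1$. Denote their $m$th moments by $\beta_+>\beta_-$. Fix $0<\alpha\le1$, and let $x$ be uniform on $\{1,\dots,H\}$, where $H$ will tend to infinity.

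*The prior.* Draw a uniform sign $\omega$. Independently for each $x$, draw a uniform sign $s_x$, followed by independent variables $p_{x1}\sim\mu_{\omega s_x}$ and $p_{x2}\sim\mu_{-\omega s_x}$. These draws define a distribution and two algorithms as follows.

Put $b_+=\alpha(m-1)/m$ and $b_-=1$. Given $x$, the response is uniform on $[-1,1]$ with probability $1/2$, and equals each of $\pm b_{s_x}$ with probability $1/4$. With $f_0=0$, the conditional excess loss of a prediction $u\in[0,1]$ is

$$
u^2/4+(u-b_{s_x})_+/2 .
$$

Thus C3 holds with $B=4$.

Algorithm $\lambda\in\{1,2\}$ predicts zero at the covariates of its own subset. At every other $x$ it predicts $\alpha$ times an independent Bernoulli$(p_{x\lambda})$ variable, which we call a vote.

*The sign $\omega$ cannot be detected.* Condition on the $N$ covariates and suppose that they are distinct, which has probability at least $1-N^2/H$. Given $\omega$, the observations at different sites $x$ are independent under the prior.

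At a site outside the sample, the rule sees only the votes. Their law depends on $\omega s_x$, which is a uniform sign whatever $\omega$ is.

At a site in the sample, the rule sees a response and $m-1$ votes for each candidate. Given $s_x$, these three are independent. The probability of any pattern of $m-1$ votes is the integral of a polynomial of degree $m-1$, so it is the same under $\mu_+$ and $\mu_-$.

Hence the input of the rule has the same law for both values of $\omega$.

*The losses depend on $\omega$.* The average prediction exceeds $b_+$ only when all $m$ votes equal one, and it then exceeds it by $\alpha/m$. By the law of large numbers as $H\to\infty$, the realized losses of candidates 1 and 2 converge in probability to $L_\omega$ and $L_{-\omega}$, where

$$
L_\pm=\frac{\alpha^2\kappa}4+\frac{\alpha\beta_\pm}{4m}.
$$

Their risks, given the draws from the prior, have the same limits. Here $\kappa$ is the second moment of the average of $m$ votes. It is the same under $\mu_+$ and $\mu_-$, and $\beta_+\le\kappa\le1$.

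All losses are bounded. So the prior mean of $\bar L(\hat\lambda)$ tends to $(L_++L_-)/2$, uniformly over rules. For large $H$, some realization of the prior therefore satisfies

$$
\min_\lambda\bar R(\lambda)=L_-+o(1),\qquad \mathbb E\bar L(\hat\lambda)\ge L_-+\frac{\alpha(\beta_+-\beta_-)}{8m}-o(1).\tag{A.11}
$$

*Part (a).* Take $\alpha=1$. Let $\mu_\pm$ give mass $2^{1-m}\binom mj$ to each point $j/m$ with $(-1)^{m-j}=\pm1$. The $m$th finite difference annihilates polynomials of degree less than $m$, so the lower moments agree. Moreover,

$$
\beta_+-\beta_-=2^{1-m}\,m!/m^m\ge2(2e)^{-m}.
$$

Since $(2e)^{-m}/(4m)>e^{-3m}$, the claim follows from (A.11).

*Part (b).* Let $z_j=10^{-j}$ and $w_j=\prod_{i\ne j}(z_j-z_i)^{-1}$, where $i$ and $j$ range over $0,\dots,m$. By the divided-difference formula, $\sum_jw_jz_j^h$ equals $0$ for $0\le h<m$ and equals $1$ for $h=m$. Also $w_0>0$, and

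$$
|w_j|z_j^m=\prod_{i\ne j}|1-z_i/z_j|^{-1}\le\tfrac98\,9^{-j}.
$$

The positive and negative parts of the signed measure with masses $w_j$ at $z_j$ have the same total mass, which is at most $10^{m^2}$. Normalize them to obtain $\mu_+$ and $\mu_-$. Before normalization, their $m$th moments are at least $1$ and at most $9/64$, respectively. Hence $\beta_+\ge10^{-m^2}$ and $\beta_-\le\beta_+/7$.

Take $\alpha=\beta_+/(7m)$. Then

$$
L_-\le\frac{\alpha^2}2,\qquad \frac{\alpha(\beta_+-\beta_-)}{8m}\ge\frac{3\alpha^2}4\ge\frac32L_-,\qquad L_-\ge\frac{\beta_+^3}{196m^2}>e^{-9m^2}.
$$

Again the claim follows from (A.11). ∎

**Proof of Corollary 2.** The regret does not depend on $f_0$, so take $f_0=0$. Then $V\le2$. The rule (7) with $\delta=0$ has regret at most $\mathbb E|\mathrm{err}(1)|+\mathbb E|\mathrm{err}(2)|$, which is at most $C\sqrt\eta$ by Theorem 1.

Theorem 3(a) gives the lower bound $e^{-3m}$. For the lower bound $cN^{-1/2}$, take the constant predictors $0$ and $1$, and let $y$ be Bernoulli$(1/2\pm h)$ with $h=1/(8\sqrt N)$. The two risks differ by $2h$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. So every rule has regret at least $h/2$ under one of them.

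The three regimes follow from these bounds and choices (i) and (ii). If $m\ge a\log N$ for a fixed $a>0$, then $\eta$ decays polynomially: use choice (ii) when $m\ge C\log N$ and choice (iii) otherwise. If $\liminf m/\log N=0$, the bound $e^{-3m}$ rules out polynomial decay. ∎
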